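\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\allowdisplaybreaks

\title{Local Private Information Retrieval Beyond Simple Graphs: A Sharp Square-Root Law and Exact Multigraph Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In local private information retrieval (PIR), the index of the desired message has to be hidden only from the servers that store it. We ask how much this relaxation is worth when every message is replicated on $\rho$ of $N$ non-colluding servers. For classical PIR, the capacity under the least favorable placement of the replicas is $(\rho-1)/N$. We show that for local PIR it is
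\[
(1+o(1))\sqrt{\frac{\rho-1}{8N}}
\]
as $N/\rho\to\infty$, uniformly in $\rho\ge2$. One linear scheme attains this rate for every placement. The converse holds for all zero-error schemes, linear or not. For $\rho\ge3$, it already applies when each set of $\rho$ servers stores a single message. We then turn to $\rho=2$ with storage given by an $r$-multigraph. We determine the exact capacity of complete, cyclic and path multigraphs for all $N$ and $r$, and the limit of the capacity as $r\to\infty$ for every triangle-free graph. We also give a formula for the capacity of every $r$-multigraph that is accurate within an absolute constant factor.
\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} lets a user download one message from a set of servers without telling any single server which one. Its capacity is the largest possible number of desired symbols per downloaded symbol. Sun and Jafar \cite{SJ17} found the capacity when all servers store all messages. A large system, however, keeps only a few replicas of each message, and its storage is then described by a hypergraph on the servers \cite{RTY,JJ,SGT,kong,SK}. Privacy is expensive in this setting. If each message has $\rho$ replicas among $N$ servers, then the rate $(\rho-1)/N$ is always achievable, and nothing better is possible when every set of $\rho$ servers stores many messages \cite{JJ}.

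Meel, Nomeir and Ulukus \cite{MNU1,MNU2} proposed \emph{local PIR} as a remedy. Here a server must be unable to distinguish between the messages that it stores, but it may learn anything about a request for another message. Their results concern two replicas. They found the capacity of stars, cycles and paths with an odd number of vertices, and achieved a rate of order $1/\sqrt N$ on complete graphs. They also extended their schemes to $r$-multigraphs, and gave upper bounds for cyclic and path multigraphs that do not meet these schemes for $r>1$. They left open the limits of the gain over classical PIR, and the capacity of multigraphs. A later paper \cite{NMU} treats more general privacy requirements and gives a local PIR scheme for one family of hypergraphs. None of the local PIR upper bounds in these works tends to zero with $N$. In particular, they leave open whether a few more replicas could give a constant rate for every placement.

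We answer this question for every replication factor, with the sharp constant. Put $d=N/(\rho-1)$, so that $d$ is the worst-case download per desired symbol in classical PIR. We show that local PIR needs at most $\sqrt{8d}+2$ on every placement. For $\rho\ge3$, it needs at least $\sqrt{8d}-O(d^{1/4}\sqrt{\log d})$ on the complete $\rho$-uniform hypergraph, for any number of messages per hyperedge. For $\rho=2$ we find the capacity of the complete multigraph exactly. Thus, in the worst case, local privacy turns a download of $d$ into a download of about $\sqrt{8d}$, and no further. For $r$-multigraphs we also close the gaps for cycles and paths, find the many-message limit for triangle-free graphs, and determine every capacity within a constant factor.

The converse uses an idea from the theory of regenerating codes. Prakash and Krishnan \cite{PK} and Duursma \cite{duursma} bounded the repair bandwidth of linear codes by ordering the nodes and shortening the code repeatedly. Tian \cite{tian} recently removed the linearity assumption by using conditional copies in the sense of Zhang and Yeung \cite{ZY}. Our Lemmas~\ref{lem:budget} and \ref{lem:helpers} adapt his argument. Two further ingredients are needed for PIR. First, the $\rho$ servers that store the desired message answer correlated queries, and privacy constrains only the marginals. We therefore build the copies server by server, in a way that can be coupled. Second, for $\rho\ge3$ the sharp constant depends on the messages that are shared by some, but not all, of these servers. Lemma~\ref{lem:block} accounts for them.

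Section~\ref{sec:model} gives the model and Section~\ref{sec:results} states the results for general $\rho$. Sections~\ref{sec:ach} and \ref{sec:conv} prove the lower and upper bounds on the capacity. Section~\ref{sec:multi} treats multigraphs, and Section~\ref{sec:concl} concludes.

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$. For a set of indices $\cF$, we write $W_\cF=(W_f)_{f\in\cF}$. For a sequence $X_1,\dots,X_m$, we write $X_{<j}$ and $X_{>j}$ for the terms before and after $X_j$.

\section{System Model and Preliminaries}\label{sec:model}
\subsection{Problem Setting}
There are $N$ servers and $K$ independent messages $W_1,\dots,W_K$, each uniform on $\mathbb F_q^L$. Message $k$ is stored at the servers in $\cR_k\subseteq[N]$, which we call its \emph{holders}. Server $n$ stores the messages with indices in $\cI_n=\{k:n\in\cR_k\}$. The storage is \emph{$\rho$-replicated} if $|\cR_k|=\rho$ for all $k$.

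The desired index $\theta$ is uniform on $[K]$. If $\theta=k$, the user draws queries $Q^{[k]}=(Q_1^{[k]},\dots,Q_N^{[k]})$ independently of the messages. Server $n$ returns an answer $A_n^{[k]}$, which is an arbitrary function of $Q_n^{[k]}$ and $W_{\cI_n}$. A local PIR scheme \cite{MNU2} has two properties.
\begin{itemize}
\item \emph{Decodability:} $W_k$ is a function of $Q^{[k]}$ and $A_1^{[k]},\dots,A_N^{[k]}$.
\item \emph{Local privacy:} for each $n$, the query $Q_n^{[k]}$ has the same law $\mu_n$ for all $k\in\cI_n$.
\end{itemize}
The servers outside $\cR_\theta$ are called \emph{helpers}. Their queries are unrestricted.

The download for message $k$, in $q$-ary units, and the rate are
\begin{align}
D_k=\sum_{n=1}^N H(A_n^{[k]}|Q_n^{[k]}),\qquad R=\frac{KL}{\sum_k D_k}.
\end{align}
The capacity $C$ is the supremum of $R$ over all schemes and all $L$. In \cite{MNU2} the answer entropies are not conditioned on the queries. Our results hold under both conventions, because conditioning only strengthens a converse, and because in our schemes the length of $A_n^{[k]}$ depends only on $n$ and $k$.

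In all converse proofs we divide entropies by $L$, so that $H(W_k)=1$. By local privacy, $h_n=H(A_n^{[k]}|Q_n^{[k]})$ is the same for all $k\in\cI_n$. If $S_k$ denotes the total download from the helpers, then
\begin{align}\label{eq:split}
\frac{D_k}{L}=\sum_{n\in\cR_k}h_n+S_k .
\end{align}

\subsection{Motivating Example}
\begin{example}\label{ex:K4}
Let $N=4$, and let every pair of servers store two messages. Each pair lies in two triangles. Take $L=8$, permute the symbols of each message privately, and give four symbols to each of the two triangles. Denote the messages on $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ by $a,a'$, by $b,b'$ and by $c,c'$. If $a$ is desired, the triangle $\{1,2,3\}$ is used as in Table~\ref{tab:ex}, which yields $a_1,\dots,a_4$. The triangle $\{1,2,4\}$ is used in the same way. For privacy, servers $1$ and $2$ also return three sums of the same form for their remaining triangle. The rate is $8/26=4/13$, compared with $4/15$ in \cite{MNU2}. The gain comes from the helper, which cancels the interference of both holders with a single transmission. Theorem~\ref{thm:regular} shows that $4/13$ is the capacity.
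\end{example}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
server 1 & server 2 & server 3\\ \hline
$a_1+b_1$ & $a_2+c_1$ & $b_1,\ \ c_1$\\
$a_1'+b_1'$ & $a_2'+c_1'$ & $b_3+b_2'-c_1'$\\
$a_3+a_2'+b_3+b_2'$ & $a_4+a_1'+c_3+c_2'$ & $c_3+c_2'-b_1'$\\ \hline
\end{tabular}
\caption{Answers for one triangle in Example~\ref{ex:K4}.}\label{tab:ex}
\end{table}

\subsection{Definitions}
\begin{definition}
The \emph{complete hypergraph storage} $\mathbf H_{N,\rho}^{(r)}$ places exactly $r$ messages on each $\rho$-subset of $[N]$.
\end{definition}

\begin{definition}
The \emph{worst-case capacity} $C^*(N,\rho)$ is the infimum of $C$ over all $\rho$-replicated storages on $N$ servers, with any number of messages. The same quantity for classical PIR is $C^*_{PIR}(N,\rho)$.
\end{definition}

By \cite{JJ}, $C^*_{PIR}(N,\rho)=(\rho-1)/N$. We use this fact only for comparison.

\section{Main Results for Hypergraphs}\label{sec:results}
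Let $N\ge\rho\ge2$ and $d=N/(\rho-1)$.

\begin{theorem}\label{thm:ach}
Every $\rho$-replicated storage has a linear local PIR scheme with
\begin{align}
D_k/L\le\sqrt{8d}+2\qquad\text{for all }k\in[K].
\end{align}
\end{theorem}

\begin{theorem}\label{thm:conv}
There is an absolute constant $c$ such that, for all $N\ge\rho\ge3$ and $r\ge1$,
\begin{align}
\frac{1}{C(\mathbf H_{N,\rho}^{(r)})}\ \ge\ \sqrt{8d}-c\,d^{1/4}\sqrt{\ln(2d)} .
\end{align}
\end{theorem}

For $\rho=2$, Theorem~\ref{thm:regular} below gives $\lim_{r\to\infty}1/C(\mathbf H_{N,2}^{(r)})\ge\sqrt{8(N-1)}-1$. Together, these results give the following law.

\begin{corollary}[Square-root law]\label{cor:law}
As $N/\rho\to\infty$, uniformly in $\rho\ge2$,
\begin{align}
C^*(N,\rho)=(1+o(1))\sqrt{\frac{\rho-1}{8N}}=(1+o(1))\sqrt{\frac{C^*_{PIR}(N,\rho)}{8}} .
\end{align}
\end{corollary}

\begin{remark}
A constant rate for all placements therefore needs $\rho=\Omega(N)$, as in classical PIR. What changes is the price of a given rate. To guarantee a small rate $R$, it suffices to have $\rho-1$ close to $8R^2N$ instead of $RN$.
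\end{remark}

\begin{remark}
For $\rho\ge3$, the leading term does not depend on $r$. This fails for $\rho=2$, where the download grows from about $2\sqrt N$ at $r=1$ to about $\sqrt{8N}$ as $r\to\infty$.
\end{remark}

\section{Proof of the Capacity Lower Bound}\label{sec:ach}
We prove Theorem~\ref{thm:ach}. The scheme combines the $t$-sums of \cite{MNU2} with random coefficients that cancel between two holders, as in \cite{chor,RTY}.

Fix an integer $t$ with $1\le t\le N-\rho+1$. Below, $\cS$ ranges over the $(t+1)$-subsets of $[N]$. Message $f$ has one symbol $W_{f,\cS}$ for each $\cS$ with $|\cS\cap\cR_f|\ge2$. All messages then have the same length $L$, and
\begin{align}
L\ge\binom\rho2\binom{N-\rho}{t-1}.
\end{align}
For each such pair $(f,\cS)$, let $u(f,\cS)$ and $v(f,\cS)$ be the two smallest elements of $\cS\cap\cR_f$. The user draws independent uniform coefficients $z_{f,\cS}\in\mathbb F_q$. For $n\in\cS$, define
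\begin{align}
A_{n,\cS}=\sum_{f:\,u(f,\cS)=n}\big(z_{f,\cS}+\mathbf 1\{f=\theta\}\big)W_{f,\cS}\ -\sum_{f:\,v(f,\cS)=n}z_{f,\cS}W_{f,\cS}.
\end{align}
A holder $n\in\cR_\theta$ is asked for $A_{n,\cS}$ for every $\cS\ni n$. A helper $n$ is asked for it only if $\cS\ni n$ and $|\cS\cap\cR_\theta|\ge2$. The queries are the lists of coefficients.

A holder receives independent uniform coefficients whatever $\theta\in\cI_n$ is, so the scheme is locally private. If $|\cS\cap\cR_\theta|\ge2$, then all of $\cS$ answers and $\sum_{n\in\cS}A_{n,\cS}=W_{\theta,\cS}$. So the user decodes $W_\theta$.

Each of these $L$ sets costs $t+1$ symbols. Each of the $\rho\binom{N-\rho}{t}$ sets with $|\cS\cap\cR_\theta|=1$ costs one symbol. Hence
\begin{align}
\frac{D_\theta}{L}\le t+1+\frac{2(N-\rho+1-t)}{(\rho-1)t}\le t+1+\frac{2(d-1)}{t}.
\end{align}
If $N=\rho$, then $t=1$ gives $D_\theta/L=2$. Otherwise take $t=\lceil\sqrt{2(d-1)}\,\rceil$. This is admissible, because $d-1\le N-\rho+1$ and $\lceil\sqrt{2x}\,\rceil\le x$ for integers $x\ge2$. It gives $D_\theta/L\le\sqrt{8d}+2$. \qed

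\section{Proof of the Capacity Upper Bound}\label{sec:conv}
We associate with each holder a sequence of noisy observations of the desired message, one at each level $s=1,2,\dots$. Lemma~\ref{lem:budget} bounds what these observations reveal by $s$ times the holder's download. Lemma~\ref{lem:helpers} shows that the helpers pay, at each level separately, for what they fail to reveal.

\subsection{Resampled Answers}\label{sec:resample}
In this subsection the storage is arbitrary. The index $\theta$ and the values of all queries are fixed, so that each answer is a deterministic function of the database.

An \emph{arrangement} is a sequence $\cF_1,\dots,\cF_m$ of disjoint, possibly empty, sets of message indices, called \emph{bundles}. Let $\Omega=(\Omega^0,\Omega^1,\dots)$ be a sufficiently long finite list of independent uniform databases. Let $X_1,\dots,X_m$ be uniform contents for the bundles, independent of each other and of $\Omega$. We take the actual database to be $X_i$ on $\cF_i$, and $\Omega^0$ outside the bundles. It is uniform, as it should be. For a set $P$ of servers, $A_P$ denotes their answers on this database.

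We define randomized maps $\Gamma^s_{P,j}$ by recursion on $s$. The map $\Gamma^0_{P,j}$ is constant. For $s\ge1$, the map $\Gamma^s_{P,j}$ acts on a content $x$ of $\cF_j$ as follows.
\begin{enumerate}
\item It draws fresh uniform contents $\tilde X_1,\dots,\tilde X_{j-1}$ for the earlier bundles.
\item It forms the database that equals $\tilde X_i$ on $\cF_i$ for $i<j$, equals $x$ on $\cF_j$, equals $\Omega^s$ on $\cF_i$ for $i>j$, and equals $\Omega^0$ elsewhere.
\item It outputs the answers of $P$ on this database, together with
\[
\Gamma^{s-1}_{P,1}(\tilde X_1),\ \dots,\ \Gamma^{s-1}_{P,j-1}(\tilde X_{j-1}),\ \Gamma^{s-1}_{P,j}(x).
\]
\end{enumerate}
All calls share $\Omega$ and otherwise use independent randomness. Put $Z^s_{P,j}=\Gamma^s_{P,j}(X_j)$ and $Z^s_P=(Z^s_{P,1},\dots,Z^s_{P,m})$. We write $v$ for $P=\{v\}$.

The construction is designed so that, for $s\ge1$ and every function $T$ of $(X_j,\Omega^0)$,
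\begin{align}\label{eq:copy}
H(T\,|\,Z^s_{P,j},\Omega)=H(T\,|\,A_P,Z_P^{s-1},X_{>j},\Omega).
\end{align}
To see this, condition on $\Omega^0,\dots,\Omega^{s-1}$. Then the triples
\[
\big(X_j,\ Z^s_{P,j},\ \Omega^s\text{ restricted to }\cF_{>j}\big)\quad\text{and}\quad
\big(X_j,\ (A_P,Z^{s-1}_{P,1},\dots,Z^{s-1}_{P,j}),\ X_{>j}\big)
\]
have the same law. The remaining parts of $\Omega$ are independent of the respective triples. Finally, the variables $Z^{s-1}_{P,i}$ with $i>j$ are generated from $X_{>j}$ by independent randomness, so conditioning on them changes nothing.

\begin{lemma}\label{lem:local}
(i) The law of $Z^s_{v,j}$ given $(X_j,\Omega)$ depends only on the query of $v$, the sets $\cF_i\cap\cI_v$, the position $j$, the list $\Omega$, and the part of $X_j$ stored at $v$.

(ii) Suppose that no message of $\cF_1,\dots,\cF_{j-1}$ is stored at two servers of $P$. Then $Z^s_{P,j}$ can be identified with a tuple $(Z^s_{v,j})_{v\in P}$ whose entries are independent given $(X_j,\Omega)$.
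\end{lemma}
\begin{proof}
Use induction on $s$, for all positions up to $j$ at once. An answer reads only the messages of its server, which gives (i). Under the hypothesis of (ii), different servers of $P$ read disjoint parts of the fresh variables $\tilde X_i$. These parts are independent. By the induction hypothesis, the recursive calls also split into independent calls for the individual servers. This gives (ii).
\end{proof}

\begin{lemma}\label{lem:budget}
For every server $v$ and every $s\ge0$, we have $\sum_{j=1}^m I(X_j;Z^s_{v,j}|\Omega)\le s\,H(A_v)$.
\end{lemma}
\begin{proof}
For $s=0$ both sides vanish. For $s\ge1$, \eqref{eq:copy} and the chain rule give
\begin{align*}
\sum_j I(X_j;Z^s_{v,j}|\Omega)&=\sum_j I(X_j;A_v,Z_v^{s-1}|X_{>j},\Omega)=I(X_1,\dots,X_m;A_v,Z_v^{s-1}|\Omega)\\
&\le H(A_v)+\sum_j I(X_j;Z^{s-1}_{v,j}|\Omega).
\end{align*}
The last step uses that the pairs $(X_j,Z^{s-1}_{v,j})$ are independent given $\Omega$. Now apply induction.
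\end{proof}

\begin{lemma}\label{lem:helpers}
Let $P=\cR_\theta$ and $\theta\in\cF_j$. Suppose that each helper stores messages from at most one bundle. Let $T_i$ collect the answers of the helpers that store a message of $\cF_i$. Then, for every integer $t\ge0$,
\begin{align}
\sum_{s=1}^t H(W_\theta|Z^s_{P,j},\Omega)\le t\,H(T_j)+\sum_{i<j}H(T_i).
\end{align}
\end{lemma}
\begin{proof}
Each $T_i$ is a function of $(X_i,\Omega^0)$. The answers of all other helpers are functions of $\Omega^0$. Fix $s$ and put $Y=(A_P,Z_P^{s-1},X_{>j},\Omega)$. Then $(Y,T_{<j},T_j)$ determines all answers, and hence $W_\theta$. By \eqref{eq:copy},
\begin{align*}
H(W_\theta|Z^s_{P,j},\Omega)=H(W_\theta|Y)\le H(T_j)+\sum_{i<j}I(W_\theta;T_i|Y,T_{i+1},\dots,T_{j-1}).
\end{align*}
For $i<j$, the variables $W_\theta,T_{i+1},\dots,T_{j-1}$ are functions of $(X_{>i},\Omega)$. So the $i$th term of the sum is at most
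\begin{align*}
H(T_i|Z^{s-1}_{P,i},\Omega)-H(T_i|A_P,Z_P^{s-1},X_{>i},\Omega)=H(T_i|Z^{s-1}_{P,i},\Omega)-H(T_i|Z^s_{P,i},\Omega),
\end{align*}
again by \eqref{eq:copy}. Summed over $s$, these differences telescope to at most $H(T_i)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}
Fix a scheme for $\mathbf H_{N,\rho}^{(r)}$ with $\rho\ge3$. For bounded $d$ the claim holds once $c$ is large. So assume that $d$ is large, and in particular that $N>\rho$. Let $\bar h$ be the mean of $h_n$ and $\bar S$ the mean of $S_k$. By \eqref{eq:split}, $1/R=\rho\bar h+\bar S$.

\paragraph{Step 1: a random arrangement.}
Let $\beta$ be an integer with $1\le\beta<d$. Put $b=\beta(\rho-1)$ and $m=\lfloor(N-1)/b\rfloor\ge1$. Draw $\theta\in[K]$ and $j\in[m]$ uniformly and independently, and put $P=\cR_\theta$. Draw disjoint sets of servers $B_1,\dots,B_m$ uniformly subject to
\[
P\subseteq B_j,\qquad |B_j|=b+1,\qquad |B_i|=b\quad(i\ne j).
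\]
Finally, draw the queries $Q^{[\theta]}$. Information quantities below are computed for fixed values of these choices, and $\E$ averages over the choices.

For $U\subseteq[N]$, let $\cM(U)=\{f:\cR_f\subseteq U\}$. Put $\cF_j=\cM(B_j)$. For $i\ne j$, let $\cF_i$ consist of the messages with one holder in $P$ and all other holders in $B_i$. This arrangement satisfies the hypotheses of Lemma~\ref{lem:local}(ii) and Lemma~\ref{lem:helpers}. Moreover, for $v\in P$ and every $i$, including $i=j$,
\begin{align}\label{eq:seen}
\cF_i\cap\cI_v=\{f:\ v\in\cR_f\subseteq B_i\cup\{v\}\}.
\end{align}

Given $\theta$, $j$ and the queries, a helper lies in $B_i$ with probability $b/(N-\rho)$ if $i\neq j$. It lies in $B_j$ with probability $\eta=(b+1-\rho)/(N-\rho)$. Since $\E[j-1]=(m-1)/2$ and $(m-1)b\le N-1-b\le N-\rho$, we get
\[
\E\sum_{i<j}H(T_i)\le\bar S/2,\qquad \E H(T_j)\le\eta\bar S .
\]
Put $y_s=\E\,I(W_\theta;Z^s_{P,j}|\Omega)$. Lemma~\ref{lem:helpers} now gives
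\begin{align}\label{eq:step1}
2t\le(1+2t\eta)\bar S+2\sum_{s=1}^t y_s\qquad\text{for all }t\ge0.
\end{align}

\paragraph{Step 2: interference inside $B_j$.}
Fix $s$ and abbreviate $Z_v=Z^s_{v,j}$ and $Z=(Z_v)_{v\in P}$. For $v\in P$ and $v\in U\subseteq B_j$, define
\begin{align}
g_v(U)=I\big(W_{\cM(U)};Z_v\,\big|\,W_{\cF_j\setminus\cM(U)},\Omega\big).
\end{align}
For $v\in U'\subseteq U$, the chain rule gives
\begin{align}\label{eq:incr}
g_v(U)-g_v(U')=I\big(W_{\cM(U)\setminus\cM(U')};Z_v\,\big|\,W_{\cF_j\setminus\cM(U)},\Omega\big)\ge0 .
\end{align}

\begin{lemma}\label{lem:block}
Let $v_1,\dots,v_\rho$ be an ordering of $P$ and let $U_0\subseteq B_j\setminus P$. Put $U_i=U_0\cup\{v_1,\dots,v_i\}$ and $Y=(W_{\cF_j\setminus\cM(U_\rho)},\Omega)$. Then
\begin{align}\label{eq:block}
I(W_\theta;Z|\Omega)\le\sum_{i=1}^{\rho-1}\big[g_{v_i}(U_\rho)-g_{v_i}(U_i)\big]+I(W_\theta;Z_{v_\rho}|Y).
\end{align}
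\end{lemma}
\begin{proof}
We bound $J=I(W_{\cM(U_\rho)};Z|Y)$ in two ways. The $Z_v$ are independent given $(X_j,\Omega)$, so
\[
J\le\sum_{i=1}^\rho g_{v_i}(U_\rho).
\]
Next put $\cG_i=\cM(U_i)\setminus\cM(U_{i-1})$, so that $\theta\in\cG_\rho$. Expand $J$ by the chain rule in the order $\theta,\ \cG_\rho\setminus\{\theta\},\ \cG_{\rho-1},\dots,\cG_1,\ \cM(U_0)$. Drop the last term, and keep only $Z_{v_i}$ in the term of $\cG_i$. This gives
\begin{align*}
J\ge I(W_\theta;Z|Y)+I(W_{\cG_\rho\setminus\{\theta\}};Z_{v_\rho}|W_\theta,Y)+\sum_{i=1}^{\rho-1}I\big(W_{\cG_i};Z_{v_i}\big|W_{\cF_j\setminus\cM(U_i)},\Omega\big).
\end{align*}
Server $v_i$ stores no message of $\cM(U_{i-1})$. By Lemma~\ref{lem:local}(i), the $i$th term of the sum therefore equals $g_{v_i}(U_i)$. Likewise, the middle term equals $g_{v_\rho}(U_\rho)-I(W_\theta;Z_{v_\rho}|Y)$. Finally, $I(W_\theta;Z|Y)\ge I(W_\theta;Z|\Omega)$, because $W_\theta$ is independent of $Y$. Comparing the two bounds on $J$ proves the lemma.
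\end{proof}

\paragraph{Step 3: averaging with local privacy.}
By Lemma~\ref{lem:local}(i) and \eqref{eq:seen}, the number $g_v(U)$ is a function of $v$, its query, the sequence $(B_i\setminus\{v\})_{i\in[m]}$, the position $j$ and the set $U$. For $0\le x\le b$, let $\gamma(x)$ be the mean of this function in the following experiment, which does not involve $\theta$.
\begin{itemize}
\item The server $v$ is uniform on $[N]$, and its query has law $\mu_v$.
\item The sequence is a uniform sequence of $m$ disjoint $b$-subsets of $[N]\setminus\{v\}$.
\item The position $j$ is uniform on $[m]$ and independent of the above.
\item The set $U$ consists of $v$ and a uniform $x$-subset of the $j$th set.
\end{itemize}
By \eqref{eq:incr}, $\gamma$ is nonnegative and nondecreasing. Since $j$ is independent of the sequence, Lemma~\ref{lem:budget} gives
\begin{align}\label{eq:gammab}
\gamma(b)\le s\bar h/m .
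\end{align}

Return to the experiment of Step~1 and fix $a$ with $0\le a\le b+1-\rho$. Order $P$ uniformly at random, and let $U_0$ be a uniform $a$-subset of $B_j\setminus P$. The law of the sets is invariant under permutations of the servers. By local privacy, the query of $v_i$ has law $\mu_{v_i}$ given all other choices except the other queries. Hence
\[
\E\,g_{v_i}(U_l)=\gamma(a+l-1)\quad(l\ge i),\qquad \E\,g_{v_\rho}(U_\rho\setminus\{v_{\rho-1}\})=\gamma(a+\rho-2).
\]
So the sum in \eqref{eq:block} has mean
\begin{align}
\Lambda_a=\sum_{i=1}^{\rho-1}\big[\gamma(a+\rho-1)-\gamma(a+i-1)\big].
\end{align}

To bound the last term of \eqref{eq:block}, condition on $j$, the sets $B_i$ and $U_\rho$, the servers $v_{\rho-1},v_\rho$, and the query of $v_\rho$. By local privacy, $\theta$ is then uniform on
\[
\mathcal A=\{f:\ \{v_{\rho-1},v_\rho\}\subseteq\cR_f\subseteq U_\rho\},\qquad |\mathcal A|=r\binom{a+\rho-2}{\rho-2}\ge a+1 .
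\]
This is the only place where we use $\rho\ge3$. The joint law of $(X_j,Z_{v_\rho},\Omega)$ does not depend on which element of $\mathcal A$ is desired. By the independence of the messages and \eqref{eq:incr},
\[
\sum_{f\in\mathcal A}I(W_f;Z_{v_\rho}|Y)\le I(W_{\mathcal A};Z_{v_\rho}|Y)\le g_{v_\rho}(U_\rho)-g_{v_\rho}(U_\rho\setminus\{v_{\rho-1}\}).
\]
The mean of the right side is $\gamma(a+\rho-1)-\gamma(a+\rho-2)$, which is at most $\Lambda_a/(\rho-1)$. Thus Lemma~\ref{lem:block} gives $y_s\le(1+x_a)\Lambda_a$, where $x_a=\frac{1}{(\rho-1)(a+1)}$. It follows that $(1-x_a)y_s\le\Lambda_a$.

Now sum over $a$. For fixed $i$, an increment $\gamma(x)-\gamma(x-1)$ occurs in the $i$th bracket of $\Lambda_a$ for at most $\rho-i$ values of $a$. Hence $\sum_a\Lambda_a\le\binom\rho2\gamma(b)$. Put
\[
M=\sum_{a=0}^{b+1-\rho}(1-x_a)>0,\qquad d'=\frac{mM}{\rho-1}.
\]
With \eqref{eq:gammab} we obtain
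\begin{align}\label{eq:ys}
y_s\le\frac{s\,\rho\bar h}{2d'} .
\end{align}

\paragraph{Step 4: choice of parameters.}
By \eqref{eq:step1} and \eqref{eq:ys},
\[
2t\le(1+2t\eta)\bar S+\frac{t(t+1)}{2d'}\,\rho\bar h .
\]
Let $t\ge0$ be the largest integer with $t(t+1)\le2d'$. Then $t\ge\sqrt{2d'}-3/2$, and
\begin{align}
\frac1R=\rho\bar h+\bar S\ge\frac{2t}{1+2t\eta}\ge2t-4t^2\eta\ge\sqrt{8d'}-3-8d'\eta .
\end{align}
Since $M\le b$, we have $d'\le(N-1)/(\rho-1)$. Also $\eta\le b/(N-1)$. So $d'\eta\le\beta$. In the other direction, $mb\ge N-b=N(1-\beta/d)$ and
\[
M\ge b+2-\rho-\frac{1+\ln b}{\rho-1}\ge b\Big(1-\frac{1+\ln\beta}{\beta}\Big),
\]
where we used $1+\ln(\rho-1)\le\rho-1$. As $\sqrt z\ge z$ on $[0,1]$, these bounds give
\[
\sqrt{d'}\ge\sqrt d\,\Big(1-\frac\beta d-\frac{1+\ln\beta}{\beta}\Big).
\]
Altogether,
\begin{align}
\frac1R\ge\sqrt{8d}-\sqrt{8d}\,\frac{1+\ln\beta}{\beta}-11\beta-3 .
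\end{align}
For large $d$, the choice $\beta=\lceil d^{1/4}\sqrt{\ln d}\,\rceil$ is less than $d$ and proves the theorem. \qed

\section{Multigraphs}\label{sec:multi}
\subsection{Problem Setting}
Let $G=(V,E)$ be a simple graph on the $N$ servers, without isolated vertices, and let $d_v$ be the degree of $v$. In the \emph{$r$-multigraph} $G^{(r)}$, the endpoints of each edge $e$ store $r$ messages $W_{e,1},\dots,W_{e,r}$. The complete graph, the cycle and the path on $N$ vertices are $\mathbf K_N$, $\mathbf C_N$ and $\mathbf P_N$. Thus $\mathbf K_N^{(r)}=\mathbf H^{(r)}_{N,2}$. For integers $r\ge0$ and real $x>0$, put
\begin{align}
\kappa_r=2-2^{1-r},\qquad \varphi(x)=\min_{t\in\{1,2,\dots\}}\Big(\frac xt+t-1\Big).
\end{align}
The minimum is attained by any $t\ge1$ with $t(t-1)\le x\le t(t+1)$. The function $\varphi$ is increasing, and $2\sqrt x-1\le\varphi(x)\le2\sqrt x$.

\subsection{Results}
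\begin{theorem}\label{thm:regular}
If $G$ is $\Delta$-regular, then $C(G^{(r)})\le1/\varphi(\kappa_r\Delta)$. Equality holds if, for some $t$ attaining $\varphi(\kappa_r\Delta)$, all edges lie in the same positive number of $(t+1)$-cliques. In particular, for all $N\ge2$ and $r\ge1$,
\begin{align}
C(\mathbf K_N^{(r)})=\max_{t\in[N-1]}\ \Big(\frac{(2-2^{1-r})(N-1)}{t}+t-1\Big)^{-1}.
\end{align}
\end{theorem}

\begin{remark}
The scheme of \cite{MNU2} downloads $\kappa_r\varphi(N-1)$ symbols per desired symbol on $\mathbf K_N^{(r)}$. For large $N$, this exceeds the optimum by a factor close to $\sqrt{\kappa_r}$. The term $t=N-1$ in Theorem~\ref{thm:regular} is the classical PIR rate of \cite{SK}.
\end{remark}

\begin{theorem}\label{thm:trianglefree}
Let $G$ be triangle-free with maximum degree $\Delta$, and put $\Sigma=\sum_v d_v\varphi(d_v)$. Then
\begin{align}
\frac{|E|}{\Sigma}\le C(G^{(r)})\le\Big(1+\frac{\varphi(\Delta)}{r}\Big)\frac{|E|}{\Sigma}.
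\end{align}
In particular, $C(G^{(r)})\to|E|/\Sigma$ as $r\to\infty$.
\end{theorem}

\begin{remark}
The capacity of a multigraph is thus not determined by its degrees. As $r\to\infty$, the optimal download per desired symbol tends to $\varphi(2\Delta)\approx\sqrt{8\Delta}$ on $\mathbf K_{\Delta+1}$. On a triangle-free $\Delta$-regular graph it tends to $2\varphi(\Delta)\approx4\sqrt\Delta$.
\end{remark}

For a general graph, orient each edge as $u\to v$ with $d_u\le d_v$, breaking ties arbitrarily. Define
\begin{align}\label{eq:Psi}
\Psi=\sum_{u\in V}\min\Big\{\sum_{v:\,u\to v}\sqrt{d_v},\ \ rd_u+\sum_{v:\,u\to v}\sqrt{\min(d_v,rd_u)}\Big\}.
\end{align}

\begin{theorem}\label{thm:general}
For every $G$ and every $r\ge1$, we have $\dfrac{|E|}{6\Psi}\le C(G^{(r)})\le\dfrac{10|E|}{\Psi}$.
\end{theorem}

For example, the capacity of the star multigraph on $N$ vertices is $\Theta(1/\min\{r,\sqrt N\})$. Our last result closes the gaps in \cite[Theorems 10 and 11]{MNU2}.

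\begin{theorem}\label{thm:cyclepath}
For all $r\ge1$,
\begin{align}
C(\mathbf C_N^{(r)})=\frac{1}{2\kappa_r}\quad(N\ge4),\qquad C(\mathbf P_N^{(r)})=\frac{N-1}{2\kappa_r(N-1)-2}\quad(N\ge3).
\end{align}
\end{theorem}

The cycle $\mathbf C_3=\mathbf K_3$ is covered by Theorem~\ref{thm:regular}. Its capacity is $1/(1+\kappa_r)$, which is the upper bound of \cite{MNU2}.

\subsection{Proofs of the Lower Bounds}
For a scheme on $G^{(r)}$, let $S_e$ be the mean of $S_{(e,\tau)}$ over $\tau\in[r]$. By \eqref{eq:split},
\begin{align}\label{eq:total}
\cD:=\frac{|E|}{R}=\sum_v d_vh_v+\sum_e S_e .
\end{align}

We use a version of the two-server schemes of \cite{SJ17,TSC}. Two servers store $r$ messages of $2^r$ symbols each, and message $\tau$ is desired. The user draws a uniform bijection $\ell\mapsto J_\ell$ from $[2^r]$ to the subsets of $[r]$. The first server returns the $2^r-1$ nonempty sums $\sum_{\sigma\in J_\ell}W_\sigma(\ell)$. The second server does the same with $J_\ell\triangle\{\tau\}$ in place of $J_\ell$. Each server sees a uniform bijection. The two sums for $\ell$ differ by $\pm W_\tau(\ell)$, so decoding is a linear map of the answers. We call this the \emph{basic scheme}.

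In the \emph{unbalanced scheme}, the messages have $2^{r-1}$ symbols and $J_\ell$ ranges over the subsets of even size. The first server then sends $\kappa_r-1$ symbols per desired symbol, and the second sends one.

\paragraph{Theorem~\ref{thm:regular}.}
Let each edge lie in $\omega$ cliques of size $t+1$. Each vertex then lies in $\omega\Delta/t$ of them. Take $L=2^r\omega$, and give $2^r$ symbols of each message to each clique $\cS$ that contains its edge. For distinct $x,w\in\cS$, draw a query of the basic scheme for the part of edge $xw$ that belongs to $\cS$. Let $Y_{x,w,\cS}\in\mathbb F_q^{2^r-1}$ be the answer to it.

Let $\theta=(uv,\tau)$. For each $\cS\supseteq\{u,v\}$, the queries behind $Y_{u,v,\cS}$ and $Y_{v,u,\cS}$ are drawn as a pair for retrieving $\tau$, with decoding map $\Phi_\cS$. All other queries are independent. Each holder $x\in\{u,v\}$ returns
\[
A_{x,\cS}=\sum_{w\in\cS\setminus\{x\}}Y_{x,w,\cS}\qquad\text{for every }\cS\ni x .
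\]
It sees only independent uniform bijections, so local privacy holds. For $\cS\supseteq\{u,v\}$, linearity gives
\[
\Phi_\cS(A_{u,\cS},A_{v,\cS})=W_{\theta,\cS}+\sum_{w\in\cS\setminus\{u,v\}}\Phi_\cS(Y_{u,w,\cS},Y_{v,w,\cS}).
\]
Helper $w$ stores the messages on both $uw$ and $vw$. It returns its term of this sum, which has $2^r$ symbols. The download is $2(2^r-1)\omega\Delta/t+(t-1)L$, that is, $(\kappa_r\Delta/t+t-1)L$. For $\mathbf K_N$, a minimizing $t\le N-1$ exists because $\kappa_r(N-1)\le(N-1)N$.

\paragraph{Theorem~\ref{thm:trianglefree}.}
Let $t_x\le d_x$ attain $\varphi(d_x)$, and let $L$ be a multiple of every $t_x$. For each edge $e$ at $x$ and each position $\ell\in[L]$, form the term $\sum_\sigma z_{x,e,\ell,\sigma}W_{e,\sigma}(\ell)$ with uniform coefficients. List these $d_xL$ terms by cycling through the edges at $x$, and cut the list into groups of $t_x$ consecutive terms. The terms of a group belong to distinct edges. As a holder, $x$ returns the sum of each group.

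For $\theta=(uv,\tau)$, the coefficient vectors of $u$ and $v$ for $(uv,\ell)$ differ by the $\tau$th unit vector. All other coefficients are independent. Each holder therefore sees independent uniform coefficients. In each group that contains a term of $uv$, every other term is downloaded from the other endpoint of its edge. The user then subtracts the two terms for $(uv,\ell)$ to get $W_\theta(\ell)$. The download is $(\varphi(d_u)+\varphi(d_v))L$. Summing over the edges gives $\cD\le\Sigma$.

\paragraph{Theorem~\ref{thm:general}.}
Take $L=1$. Call $u$ \emph{active} if the second expression in its term of \eqref{eq:Psi} is the smaller one. Call $u\to v$ \emph{solo} if $u$ is active and $rd_u<d_v$, and \emph{shared} otherwise. Then
\[
\Psi=\sum_{u\text{ active}}rd_u+\sum_{u\to v\text{ solo}}\sqrt{rd_u}+\sum_{u\to v\text{ shared}}\sqrt{d_v}\ \ge\ |E| .
\]
Shared edges are treated as in the previous scheme. Server $x$ splits its $n_x$ shared edges into at most $1+n_x/\sqrt{d_x}$ groups of size at most $\lceil\sqrt{d_x}\,\rceil$. An active $u$ also splits its $n_u'$ outgoing solo edges into at most $1+n_u'/\sqrt{rd_u}$ groups of size at most $\lceil\sqrt{rd_u}\,\rceil$. Whenever $u$ is a holder, it returns, for each of these groups, the $r$ sums $\sum_{e\in\text{group}}W_{e,\sigma}$ with $\sigma\in[r]$. This part of the query is fixed, so local privacy is preserved. To retrieve a solo message $(e,\tau)$, the user downloads $W_{e',\tau}$ from a helper for every other edge $e'$ in the group of $e$.

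The helpers send at most $\sqrt{d_u}+\sqrt{d_v}$ symbols for a shared edge, and at most $\sqrt{rd_u}$ for a solo edge. By \eqref{eq:total},
\[
\cD\le2|E|+2\sum_{\text{shared}}\big(\sqrt{d_u}+\sqrt{d_v}\big)+\sum_{\text{active}}rd_u+2\sum_{\text{solo}}\sqrt{rd_u}\le6\Psi .
\]

\paragraph{Theorem~\ref{thm:cyclepath}.}
No helpers are used. Each holder answers a separate, independent two-server query on each of its edges. The two queries on the desired edge form a retrieving pair. By \eqref{eq:total}, a symbol sent by a server of degree two counts twice in $\cD$. On an edge whose ends both have degree two, we use the basic scheme, which contributes $2\kappa_r$. On the two end edges of the path, we use the unbalanced scheme twice, with the leaf as the second server. Each end edge contributes $2(\kappa_r-1)+1=2\kappa_r-1$. The totals are $2\kappa_rN$ for the cycle and $2\kappa_r(N-1)-2$ for the path.

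\subsection{Proofs of the Upper Bounds}
Fix an edge $e=uv$ and let $\theta=(e,\tau)$. Order the $N-1$ elements of $(V\setminus\{u,v\})\cup\{e\}$ uniformly at random, independently of $\tau$ and the queries. We use two arrangements with this order. In both, the bundle of $e$ consists of the $r$ messages on $e$, with content $X_e$.
\begin{itemize}
\item In the \emph{two-sided} arrangement, the bundle of $w$ consists of the messages on $uw$ and $vw$, where these edges exist.
\item In the arrangement that is \emph{one-sided at $v$}, it consists only of the messages on $vw$.
\end{itemize}
Both satisfy the hypotheses of Lemma~\ref{lem:local}(ii) and Lemma~\ref{lem:helpers}. Write $Z_u^s$ and $Z_v^s$ for the variables of Section~\ref{sec:resample} at the position of $e$, and put
\[
\delta^s_{vu}=\E\,I(X_e;Z_v^s|\Omega).
\]
In either arrangement, $v$ sees the same thing once $e$ is identified with $u$. Its bundles are indexed by $V\setminus\{v\}$ and come in a uniform order, and its query has law $\mu_v$. This description does not depend on $u$ or $\tau$. So Lemma~\ref{lem:budget} gives
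\begin{align}\label{eq:deltasum}
\sum_{u:\,uv\in E}\delta^s_{vu}\le s\,h_v .
\end{align}
Let $y^s_\tau=\E\,I(W_{e,\tau};Z_u^s,Z_v^s|\Omega)$ under the queries for $(e,\tau)$, and let $\bar y^s$ be its mean over $\tau$. No helper stores a message of $e$, and each helper precedes $e$ with probability $1/2$. Lemma~\ref{lem:helpers} therefore gives
\begin{align}\label{eq:Se}
S_e\ge2\sum_{s=1}^t(1-\bar y^s).
\end{align}
In the one-sided case, the same bound holds for the part $S_e(v)$ of $S_e$ that comes from the neighbors of $v$.

We bound $\bar y^s$ in two ways. The first follows the recursion of Sun and Jafar \cite{SJ17}. For $J\subseteq[r]$, put
\[
g(J)=\E\big[I(X_e;Z_u^s|W_{e,J},\Omega)+I(X_e;Z_v^s|W_{e,J},\Omega)\big].
\]
By local privacy, $g(J)$ does not depend on $\tau$. Evaluate it under the queries for some $\tau\notin J$. Conditional independence and the chain rule give
\begin{align}
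g(J)&\ge\E\,I(X_e;Z_u^s,Z_v^s|W_{e,J},\Omega)\notag\\
&=\E\,I(W_{e,\tau};Z_u^s,Z_v^s|W_{e,J},\Omega)+\E\,I(X_e;Z_u^s,Z_v^s|W_{e,J\cup\{\tau\}},\Omega)\notag\\
&\ge y^s_\tau+\tfrac12\,g(J\cup\{\tau\}).\label{eq:rec}
\end{align}
Iterate this from $J=\emptyset$, and average over the orders of $[r]$. In the two-sided arrangement we get $\delta^s_{uv}+\delta^s_{vu}\ge\kappa_r\bar y^s$. Hence
\begin{align}\label{eq:A}
S_e\ge2t-\frac{2}{\kappa_r}\sum_{s=1}^t\big(\delta^s_{uv}+\delta^s_{vu}\big).
\end{align}

For the second bound, conditional independence gives
\[
I(W_{e,\tau};Z_u^s,Z_v^s|\Omega)\le I(W_{e,\tau};Z_u^s|\Omega)+I(X_e;Z_v^s|\Omega).
\]
By local privacy and the independence of the messages, the first term has mean at most $\frac1r\E\,I(X_e;Z_u^s|\Omega)$ over $\tau$. In the two-sided arrangement this equals $\delta^s_{uv}/r$. In the arrangement that is one-sided at $v$, server $u$ stores no message of the other bundles. Then $Z_u^s$ is a function of $(A_u,\Omega)$, and the mean is at most $h_u/r$. Thus
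\begin{align}
S_e&\ge2t-2\sum_{s=1}^t\Big(\frac{\delta^s_{uv}}{r}+\delta^s_{vu}\Big),\label{eq:B}\\
S_e(v)&\ge2t\Big(1-\frac{h_u}{r}\Big)-2\sum_{s=1}^t\delta^s_{vu}.\label{eq:C}
\end{align}

We also need an elementary fact. For real $S,F,\alpha$ and $x>0$,
\begin{align}\label{eq:convex}
S+\frac{t(t+1)}{x}F\ge2t\alpha\ \text{ for all integers }t\ge0\quad\Longrightarrow\quad S+F\ge\alpha\,\varphi(x).
\end{align}
To see this, choose $t\ge1$ with $t(t-1)\le x\le t(t+1)$, and put $\lambda=(x-t(t-1))/(2t)$. Add $\lambda$ times the inequality for $t$ to $1-\lambda$ times the inequality for $t-1$.

\paragraph{Theorem~\ref{thm:regular}.}
Sum \eqref{eq:A} over the edges and use \eqref{eq:deltasum}. This gives
\[
\sum_eS_e+\frac{t(t+1)}{\kappa_r\Delta}\sum_v\Delta h_v\ge2t|E| .
\]
By \eqref{eq:convex}, $\cD\ge|E|\,\varphi(\kappa_r\Delta)$. \qed

\paragraph{Theorem~\ref{thm:trianglefree}.}
Fix $v$ and sum \eqref{eq:C} over its neighbors $u$. By \eqref{eq:deltasum} and \eqref{eq:convex} with $x=d_v$,
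\[
d_vh_v+\sum_{u:\,uv\in E}S_{uv}(v)\ge\varphi(d_v)\sum_{u:\,uv\in E}\Big(1-\frac{h_u}{r}\Big).
\]
Since $G$ has no triangles, $S_{uv}(u)+S_{uv}(v)\le S_{uv}$. Summing over $v$ gives
\[
\cD\ge\Sigma-\frac{\varphi(\Delta)}{r}\sum_ud_uh_u\ge\Sigma-\frac{\varphi(\Delta)}{r}\,\cD ,
\]
which is the claim. \qed

\paragraph{Theorem~\ref{thm:general}.}
Call $u$ \emph{heavy} if $h_u\ge r/2$. Let $e$ be the edge $u\to v$. If $u$ is heavy, apply \eqref{eq:B} with $t_e=\lfloor\sqrt{\min(d_v,rd_u)}\rfloor$. Otherwise apply \eqref{eq:C} with $t_e=\lfloor\sqrt{d_v}\rfloor$. In both cases,
\[
t_e\le S_e+2\sum_{s\le\sqrt{d_v}}\delta^s_{vu}+\frac2r\sum_{s\le\sqrt{rd_u}}\delta^s_{uv}.
\]
Sum over $e$, and use \eqref{eq:deltasum} and $\sum_{1\le s\le z}s\le z^2$. This gives $\sum_et_e\le\sum_eS_e+4\sum_vd_vh_v$. Since $z\le2\lfloor z\rfloor$ for $z\ge1$,
\[
\Psi\le2\sum_et_e+\sum_{u\text{ heavy}}rd_u\le2\sum_eS_e+10\sum_vd_vh_v\le10\,\cD ,
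\]
which is the claim. \qed

\paragraph{Theorem~\ref{thm:cyclepath}.}
In this proof, all entropies are conditioned on the queries. For an edge $e$ at $v$, let $\bar X_e$ denote all messages that are not on $e$. With the query of $v$ drawn from $\mu_v$, put
\[
\alpha_{v,e}=H(A_v|\bar X_e),\qquad p_{v,e}=\frac1r\sum_{\tau=1}^r I(W_{e,\tau};A_v|\bar X_e).
\]
Let $e=uv$. Given $\bar X_e$, the answers $A_u$ and $A_v$ determine the desired message on $e$. So \eqref{eq:rec} holds with $(A_u,A_v,\bar X_e)$ in place of $(Z_u^s,Z_v^s,\Omega)$ and with $y_\tau^s=1$. Iterating it from $J=\{\tau\}$ gives $g(\{\tau\})\ge\kappa_{r-1}$. Averaging over $\tau$, we get
\begin{align}\label{eq:alphap}
(\alpha_{u,e}-p_{u,e})+(\alpha_{v,e}-p_{v,e})\ge\kappa_{r-1}=2\kappa_r-2 .
\end{align}

Suppose that $v$ has a second edge $f=vw$, and let $\theta=(e,\tau)$. Let $Y$ denote the messages that are neither on $e$ nor on $f$. Given $Y$, only $A_u,A_v,A_w$ can vary, and $A_u$ is a function of $X_e$. Therefore
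\begin{align*}
1&=I(W_\theta;A_u,A_v,A_w|Y)\le I(W_\theta;A_u|\bar X_e)+I(X_e;A_v,A_w|Y),\\
H(A_v)+H(A_w)&\ge I(X_e;A_v,A_w|Y)+H(A_v|X_e,Y).
\end{align*}
The last term equals $\alpha_{v,f}$. So the download from $v$ and $w$, averaged over $\tau$, is at least $1-p_{u,e}+\alpha_{v,f}$. If instead $v$ is a leaf, the download from $v$ is $\alpha_{v,e}$.

On a path, and on a cycle with $N\ge4$, the servers counted in this way at the two ends of $e$ are distinct. Add the bounds over both ends of all edges. Each $\alpha_{v,e}$ then appears exactly once. Collect the terms by the edge in their subscript, and apply \eqref{eq:alphap} and $p_{v,e}\ge0$. An edge whose ends both have degree two contributes at least $2+\kappa_{r-1}=2\kappa_r$. An edge with one leaf contributes at least $1+\kappa_{r-1}=2\kappa_r-1$. These contributions match the scheme. \qed

\section{Conclusion}\label{sec:concl}
We determined the worst-case gain of local privacy over classical privacy for every replication factor. As $N/\rho\to\infty$, the optimal download per desired symbol falls from $d=N/(\rho-1)$ to $(1+o(1))\sqrt{8d}$, and nonlinear schemes do no better. For two replicas, the same method gives the exact capacity of complete multigraphs, the many-message limit for triangle-free graphs, and the capacity of all $r$-multigraphs within a constant factor. A shorter argument settles cycles and paths.

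Three questions remain. For $\rho\ge3$, our bounds on the download differ by $O(d^{1/4}\sqrt{\log d})$, and we do not know whether the optimum is $\sqrt{8d}+O(1)$. Theorem~\ref{thm:conv} concerns the complete hypergraph, and we have no analogue of Theorem~\ref{thm:general} for arbitrary hypergraphs. Finally, the exact capacity of a general multigraph is open, and Theorems~\ref{thm:regular} and \ref{thm:trianglefree} show that it depends on more than the degrees.

\end{document}
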